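# Polynomial Lower Bounds for No-Regret Learning in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations efficient learning algorithms need to reach a coarse correlated equilibrium (CCE) of an extensive-form game with $N$ nodes. At constant accuracy, $O(N)$ iterations suffice. The best previous lower bound, $2^{\log^{1-o(1)}N}$, leaves room for algorithms with regret $N^{o(1)}\sqrt T$. We rule these out. Assuming that PPAD has no randomized subexponential-time algorithms, there are constants $c,\epsilon>0$ such that:

1. No polynomial-time algorithm, even a centralized one, computes an $\epsilon$-CCE that is a mixture of $N^c$ product strategies.
2. No efficient learning dynamics bring every player's average regret down to $\epsilon$ within $N^c$ iterations.

The hard games are explicit trees with perfect recall and $O(\log N)$ players. The proof builds on the idea of Foster, Golowich and Kakade that a deviating player can use online aggregation to learn a sparse mixture within one play of the game. We make this possible while each round enlarges the tree by only a constant factor.

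## 1 Introduction

Extensive-form games are the standard model of sequential interaction under imperfect information. Their equilibria are usually computed by self-play. Each player runs a no-regret algorithm, such as counterfactual regret minimization [ZJBP07], and the average of the resulting profiles approaches a coarse correlated equilibrium.

### 1.1 The iteration complexity of learning

In a normal-form game, multiplicative weights reaches constant accuracy after a number of iterations logarithmic in the number of actions. In an extensive-form game with $N$ nodes it can still be implemented efficiently [FLLK22], but its guarantee becomes $O(N)$ iterations. A polynomial dependence is necessary against an adversary. In self-play, however, the designer chooses every player's algorithm, and so might hope to do much better.

> *Does efficient learning in extensive-form games require polynomially many iterations?*

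The obstacle, if there is one, must be computational. Unbounded players who know the game can play a Nash equilibrium from the start.

**Problem 1.1.** *For each constant $\epsilon>0$, are there polynomial-time dynamics that reach an $\epsilon$-CCE of every extensive-form game in $N^{o(1)}$ iterations?*

**Attempts to address Problem 1.1.** Foster, Golowich and Kakade [FGK23] introduced a method for such questions in the setting of Markov games. After $T$ iterations, independent learners have produced a mixture of $T$ product strategies. If the game repeats a hard stage game many more than $\log T$ times, a deviating player can run Vovk's aggregating algorithm [Vov90] over the $T$ components and predict the others' play. The correlation then loses its value, and the mixture must contain a Nash equilibrium of the stage game.

Anagnostides, Kalavasis, Sandholm and Zampetakis [AKSZ24] raised the question for extensive-form games. They used this method to prove a lower bound of $2^{\log^{1/2-o(1)}N}$ under the Exponential Time Hypothesis for PPAD. Peng and Rubinstein [PR24a] improved it to $2^{\log^{1-o(1)}N}$, assuming that PPAD has no quasi-polynomial-time algorithms.

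**Challenges for a polynomial bound.** In these reductions, each repetition forces the mixture to spend a constant number of random bits. It also multiplies the size of the tree by the size of the stage game. A polynomial bound would need a hard stage game of constant size, and there is none.

### 1.2 Our contributions

We answer Problem 1.1 negatively.

**Theorem 1.2** (Informal version of Corollary 3.3). *Unless PPAD has randomized subexponential-time algorithms, there are constants $c,\epsilon>0$ such that no polynomial-time dynamics reach an $\epsilon$-CCE of every $N$-node extensive-form game within $N^c$ iterations.*

The theorem has the following consequences.

- The iteration complexity of CCE at small constant accuracy is $N^{\Theta(1)}$.
- No efficient algorithm has self-play regret $N^{o(1)}T^{1-a}$ for a fixed $a>0$.
- The lower bound extends to refinements of CCE. For normal-form correlated equilibria, it shows that the polynomial dependence on $N$ in [DDFG24, PR24b] is necessary.

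Our games have $O(\log N)$ players, while those of [AKSZ24, PR24a] have three. The upper bounds above hold for any number of players.

**Proof techniques.** We retain the aggregation argument of [FGK23], but never write a whole stage game into the tree. In each round, the players' *strategies* encode a position in a PPAD instance as Reed–Muller codewords, and the game reads only constantly many symbols.

Several other ingredients are borrowed. The use of codes in fixed-point instances, and the subdivision of an instance into local steps, follow Rubinstein [Rub16]. Our map reverses direction near the path, as in Hirsch, Papadimitriou and Vavasis [HPV89]. A refereed game [FK97] evaluates the map, with a challenger in the role of the kibitzer of [BCI+08]. We shorten random strings by Newman's sampling argument [New91].

### 1.3 Organization

Section 2 gives preliminaries, Section 3 states the lower bound and outlines its proof, and Section 4 discusses it. The appendices contain the proofs.

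**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Norms and inner products of functions use the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. Entropy $\mathrm{Ent}$ and mutual information $I$ are in bits.

## 2 Preliminaries

### 2.1 Extensive-form games

An extensive-form game is a finite tree whose internal nodes belong to players or to chance, and whose leaves carry payoffs in $[0,1]$. Each player's nodes are partitioned into information sets. We always assume perfect recall. A behavior strategy assigns a distribution over actions to each information set of a player. A *product strategy* $\sigma$ consists of one behavior strategy per player, and $V_i(\sigma)$ is player $i$'s expected payoff.

### 2.2 Equilibria and no-regret

**Definition 2.1.** The uniform mixture of product strategies $\sigma^{(1)},\dots,\sigma^{(T)}$ is an *$\epsilon$-CCE* if, for every player $i$,
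$$\mathrm{Reg}_{i,T}:=\max_{\sigma_i'}\sum_{t=1}^T\Big(V_i(\sigma_i',\sigma^{(t)}_{-i})-V_i(\sigma^{(t)})\Big)\le\epsilon T .$$

### 2.3 The complexity assumption

In the PPAD-complete problem End-of-Line [Pap94], we are given circuits $\mathsf S,\mathsf P$ on bit strings with $\mathsf S(\mathsf P(0))\ne0$. We must find $u$ with $\mathsf P(\mathsf S(u))\ne u$, or $u\neq0$ with $\mathsf S(\mathsf P(u))\ne u$.

**Assumption 2.2.** For some $\eta>0$, no randomized algorithm solves End-of-Line instances of size $n$ in time $2^{O(n^\eta)}$.

## 3 Lower bound for extensive-form games

### 3.1 SparseCCE problem and computational model

The input is the entire game tree, with rational payoffs and chance probabilities. The following problem is the extensive-form version of one from [FGK23].

**Definition 3.1.** $(T,\epsilon)$-SparseCCE is the problem of listing at most $T$ product strategies whose uniform mixture is an $\epsilon$-CCE.

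### 3.2 Main result

**Theorem 3.2.** *For every $\eta>0$ there are $c,\epsilon>0$ and a randomized reduction with the following properties. Given an End-of-Line instance of size $n$, it builds in time $2^{O(n^\eta)}$ a game with $N=2^{O(n^\eta)}$ nodes and $O(\log N)$ players. With probability at least $0.98$, every solution to $(N^c,\epsilon)$-SparseCCE for this game can be converted into a solution of the instance in time polynomial in $N$ and its own length.*

**Corollary 3.3.** *Under Assumption 2.2, there are $c,\epsilon>0$ for which $(N^c,\epsilon)$-SparseCCE has no randomized polynomial-time algorithm.*

**Proof overview.** The game has $H=\Theta(\log N)$ rounds, each with its own constant-size pool of agents. An agent is shown a point and replies with a number, so the strategies of round $h$ define a function $x_h$. Agents are paid for matching a target $\Phi$ computed from $x_h$, and approximate fixed points of this process solve the instance. It therefore suffices to show that a deviating agent can forecast the target in most rounds.

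The agent learns from one decoded symbol per round. If the position of that symbol were public, the mixture could hide by varying only at other positions. We instead divide the agents into $m$ groups and give each group a private sequence of test positions, described by $O(H)$ bits.

Private observations create a second difficulty, because agents might use them to generate correlation of their own. The code prevents this. Up to rare errors, the observations depend only on the test positions, public measurements and decoded codewords. A codeword can be decoded only if most groups already know it. So each fresh bit in the codewords must be informative about most groups, while the groups' seeds are independent. It follows that the codewords have a small entropy rate. We add that entropy to the index of the mixture and aggregate over the enlarged set of experts.

## 4 Discussion and interpretation

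### 4.1 Comparison to earlier lower bounds

The bound of [PR24a] uses fewer players and a weaker assumption, so Theorem 3.2 does not subsume it. Assumption 2.2 asks for much less hardness than the exponential bound assumed in [AKSZ24], although it concerns randomized algorithms.

Recent work applies the game of [PR24a] to sparse equilibria in normal-form games [Spa26], and proves PPAD-completeness of correlated equilibria in polytope games [ADF+26]. In our setting a CCE is computable in polynomial time, and the hardness comes entirely from sparsity.

### 4.2 On the number of players and the exponent

Each agent moves at most once, so perfect recall does not oblige her to remember many query points. We do not know whether a polynomial bound holds for a constant number of players. Our exponent $c$ is also small, and the exact exponent remains open.

## A Additional preliminaries

Throughout, $d$ is a constant, $H$ is a sufficiently large even integer, and $X=\{0,1\}\times\mathbb F_2^H$. A function $x$ on $X$ has two *slots*, $x^i=x(i,\cdot)$ for $i\in\{0,1\}$.

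### A.1 Aggregation with short seeds

Fix $\theta$ with $1/\theta\in\mathbb N$, and a finite set $\mathcal O\subset[-1,1]$. A *task* consists of:

- at most $2^{3\theta H}$ experts, each a sequence $\xi=(\xi_1,\dots,\xi_H)$ of functions $X\to\theta\mathbb Z\cap[-1,1]$;
- functions $\psi_1,\dots,\psi_H:X\to\mathcal O$;
- a corruption pattern $E\in(\mathcal O\cup\{*\})^H$, of which $|E|$ entries differ from $*$.

Given test points $e_1,\dots,e_H\in X$, the feedback $o_h$ is $\psi_h(e_h)$ if $E_h=*$, and $E_h$ otherwise. The forecast $\varphi_h$ is the average of the $\xi_h$ with weights proportional to $\exp\big(-\frac18\sum_{g<h}(\xi_g(e_g)-o_g)^2\big)$. The test sequence is *bad* for the task unless
$$\sum_h\|\varphi_h-\psi_h\|^2\le\min_\xi\sum_h\|\xi_h-\psi_h\|^2+8|E|+25\theta H.\tag{1}$$

**Lemma A.1.** *For some $M=2^{O(H)}$, a table of $M$ independent uniform rows from $X^H$ has the following property with probability at least $0.99$. For every task, at most a $2\exp(-\theta^2H/32)$ fraction of the rows are bad.*

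*Proof.* Fix a task and a minimizer $\xi$ in (1). Square loss on $[-1,1]$ is $\frac18$-exp-concave, so the regret on the feedback is at most $8\ln 2^{3\theta H}$ [CBL06, Section 3.3]. Replacing a corrupted $o_h$ by $\psi_h(e_h)$ changes each loss by at most $4$. Hence
$$D_h:=(\varphi_h-\psi_h)(e_h)^2-(\xi_h-\psi_h)(e_h)^2\quad\text{satisfies}\quad\sum_hD_h\le24\theta H+8|E|.$$
For uniform test points, $D_h\in[-4,4]$ has conditional mean $\|\varphi_h-\psi_h\|^2-\|\xi_h-\psi_h\|^2$ given $e_{<h}$. By the Azuma–Hoeffding inequality, a row is bad with probability at most $p=\exp(-\theta^2H/32)$. More than $2pM$ rows are bad with probability at most $\exp(-pM/3)$. Take a union bound over the $\exp(2^{O(H)})$ tasks. ∎

### A.2 Reed–Muller codes

A *polynomial* means a function $f:\mathbb F_2^H\to\mathbb F_2$ of degree at most $d$, and $\chi_f=(-1)^f$. Distinct polynomials differ on at least a $2^{-d}$ fraction of points. Put $q=2^{d+1}$ and $\gamma=2^{-d}/20$.

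For $x:\mathbb F_2^H\to[-1,1]$, at most one $f$ has $\langle x,\chi_f\rangle\ge1-10\gamma$, since $\|\chi_f+\chi_{f'}\|_1\le2-2^{1-d}$ for $f\neq f'$. We say that $x$ has *content* $f$ if $\langle x,\chi_f\rangle\ge1-\gamma$. Define
$$U(x)=\mathbb E_{z,z_1,\dots,z_{d+1}}\prod_{\omega\in\{0,1\}^{d+1}}x\Big(z+\sum_l\omega_lz_l\Big).$$
The product of $\chi_f$ over any such cube is $1$, so $U(\lambda\chi_f)=\lambda^q$. Also $|U(x)-U(x')|\le q\|x-x'\|_1$.

**Fact A.2** ([AKK+05, BKS+10]). *There is a rational $\kappa\in(0,\frac12)$, depending only on $d$, such that every $x$ with $U(x)\ge1-2\kappa$ has a content.*

The cited results concern $\pm1$-valued functions. The general case follows by decreasing $\kappa$, because $\|x-\operatorname{sign}x\|_1\le1-U(x)$.

The *amplitude* of $x$ is $\mathrm{amp}(x)=(U(x)-1+\kappa)_+/\kappa$. A *sample* at $z$ is an independent random sign with mean $x(z)$. For $\delta\in(0,1)$ we use two nonadaptive routines, each taking a number of samples that is polynomial in $1/\delta$ and independent of $H$.

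- **Measure$_\delta$** estimates $U(x)$ to within $\kappa\delta$ using independent cubes, and returns the corresponding amplitude $\hat w$. With probability at least $1-\delta$ it *succeeds*, meaning that $|\hat w-\mathrm{amp}(x)|\le\delta$ and that $x$ has a content if $\hat w>0$. Its outputs lie in a set $\mathcal W$ of size $\mathrm{poly}(1/\delta)$.
- **Decode$_\delta(z)$** multiplies samples at the other $q-1$ corners of a random cube based at $z$, and takes a majority over independent cubes. If $x$ has content $f$, each product equals $\chi_f(z)$ except with probability $q\gamma/2=1/20$. So the routine returns $\chi_f(z)$ with probability at least $1-\delta$.

### A.3 Two information inequalities

Suppose an event concerning random variables $S$ and $W$ has probability at most $p$ under the product of their marginals. Data processing shows, as in [BMN+18], that its actual probability is at most
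$$\frac{I(S;W)+1}{\log_2(1/p)}.\tag{2}$$

**Lemma A.3.** *Let $R$ and $G$ take finitely many values, with $\Pr[G=r\mid R=r]\ge0.9$ for every $r\ne\bot$. With $I=I(R;G)$,*
$$\mathrm{Ent}(R)\le2.5I+2\sqrt{2.5I}+2\sqrt{\Pr[R=\bot]}.$$

*Proof.* Write $p_r=\Pr[R=r]$ and $g_r=\Pr[G=r]$, and let $A=\{r\ne\bot:g_r\le\frac12\}$. At most one value other than $\bot$ lies outside $A$.

For $r\in A$, apply data processing to the event $G=r$. The divergence of the law of $G$ given $R=r$ from the law of $G$ is at least $0.9\log_2(1/g_r)-\frac12\ge0.4\log_2(1/g_r)$. Therefore
$$\Pr[R\in A]\le\sum_{r\in A}p_r\log_2(1/g_r)\le2.5I.$$
By Gibbs' inequality, the same sum bounds $\Pr[R\in A]\,\mathrm{Ent}(R\mid R\in A)$. It remains to add the entropies of the events $R\in A$ and $R=\bot$. An event of probability $p$ has entropy at most $2\sqrt p$. ∎

## B Proof of the lower bound (Section 3)

### B.1 An encoded fixed-point problem

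**Lemma B.1.** *End-of-Line reduces to finding a sink, or a source other than a given source $o$, in a directed graph with the following properties. Its vertices are strings whose length is linear in the instance size. It is a disjoint union of paths and cycles, each with at least four vertices, and it is properly $2$-colored. Membership, color, successor and predecessor have circuits of logarithmic depth.*

*Proof.* Let $\mathsf P\circ\mathsf S$ and $\mathsf S\circ\mathsf P$ each have $\ell\ge2$ gates. For each string $u$ and each $g$ with $1\le|g|\le\ell$, create a vertex $(u,g,\tau)$. Here $\tau$ lists the first $|g|$ gate values on input $u$, of $\mathsf P\circ\mathsf S$ if $g>0$ and of $\mathsf S\circ\mathsf P$ if $g<0$. Join these $2\ell$ vertices in increasing order of $g$, and color them alternately.

Join $(u,\ell,\cdot)$ to $(v,-\ell,\cdot)$ when $v=\mathsf S(u)$ and $u=\mathsf P(v)$, allowing $u=v$. The two lists then contain the same values in a different order. Thus every step adds, deletes or reorders gate values, and membership is a conjunction of local checks. Take $o=(0,-\ell,\cdot)$. Every sink and every other source gives a solution. ∎

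Let $n$ now denote the vertex length, and choose $H=\Theta(n^{1/d})$ with $\binom Hd\ge n$. Fix distinct $d$-subsets $D_1,\dots,D_n$ of $[H]$. The *label* of a polynomial $f$ is $(f(\mathbf 1_{D_l}))_{l\in[n]}$. The polynomial $f_v(z)=\sum_lv_l\prod_{k\in D_l}z_k$ has label $v$.

A *state* is a tuple $s=(w_0,f_0,w_1,f_1)$ of amplitudes $w_i\in[0,1]$ and polynomials $f_i$. Write $v_i$ for the label of $f_i$. Regard the graph as a metric space with unit edges, and put $\mu=10^{-3}$. We define $\Phi(s):X\to[-1,1]$ in three steps.

1. **Locate.** Let $w_i'=(w_i-\mu)_+$ if $v_i$ is a vertex of color $i$, and $w_i'=0$ otherwise. Unless $v_0$ and $v_1$ are adjacent vertices, subtract $\min(w'_0,w'_1)$ from both weights. Let $r=w_0'+w_1'$. If $r>0$, let $p$ be the barycenter of $v_0,v_1$ with these weights.

2. **Move.** If $r=0$, put $(r^+,p^+)=(1,o)$. Otherwise put
$$r^+=\max\{\min(1,|5r-2|),\ 1-\mathrm{dist}(p,o)\}.$$
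If $r\le\frac25$, let $p^+=o$. If $r>\frac25$, obtain $p^+$ by moving $p$ forward a signed distance $\max(-1,\min(1,10r-7))$, stopping at the ends of a path.

3. **Encode.** Let $v_0^+,v_1^+$ be the endpoints, indexed by color, of an edge containing $p^+$. Put $w_i^+=r^+(1-\mathrm{dist}(p^+,v_i^+))$ and
$$\Phi(s)^i=\lambda(w_i^+)\,\chi_{f_{v_i^+}},\qquad\lambda(w)=\min(1,w/\mu)\,(1-\kappa+\kappa w)^{1/q}.$$

The choice of $\lambda$ ensures that $|\mathrm{amp}(\Phi(s)^i)-w_i^+|\le\mu$.

**Lemma B.2.**

*(a) $\Phi(s)$ does not depend on $f_i$ when $w_i\le\mu$.*

*(b) For fixed polynomials, $\Phi$ is Lipschitz in $(w_0,w_1)$ with respect to $\|\cdot\|_\infty$, with a constant depending only on $d$.*

*(c) For fixed $w_0,w_1$ and $e\in X$, any predicate of $\Phi(s)(e)$ is computed by a formula of depth $O(\log n)$ in the labels.*

*Proof.* Part (a) is immediate from the first step.

For (b), consider the weights $r^+(1-\mathrm{dist}(p^+,v))_+$ of all vertices $v$. They are constant for $r\le\frac15$, and Lipschitz on each of the regions $\frac15\le r\le\frac25$ and $r>\frac25$. At $r=\frac25$ the two definitions agree. Indeed, $r^+>0$ there only if $\mathrm{dist}(p,o)<1$, and then a unit step backward reaches $o$. Finally, $\lambda$ is Lipschitz and $\lambda(0)=0$.

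For (c), the value is determined by constantly many calls to the circuits of Lemma B.1, equality tests, and parities $f_v(z)$. ∎

**Lemma B.3.** *Let $\zeta_0=\min(\gamma/2,\kappa\mu/(2q))$, and suppose that $\|x-\Phi(s)\|\le\zeta_0$. Suppose also that, in each slot, $|w_i-\mathrm{amp}(x^i)|\le\mu$ and $x^i$ has content $f_i$ if $w_i>0$. Then the content of some slot of $x$ is labeled by a sink or by a source other than $o$.*

*Proof.* We have $\|x^i-\Phi(s)^i\|_1\le2\zeta_0$, so $|w_i-w_i^+|\le3\mu$. If $w_i>0$, then $\langle\Phi(s)^i,\chi_{f_i}\rangle\ge1-2\gamma$, which forces $f_i=f_{v_i^+}$. By Lemma B.2(a), we may therefore assume $v_i=v_i^+$ in both slots.

It follows that $|w_i'-w_i^+|\le4\mu$ and $|r-r^+|\le8\mu$. This excludes $r\le\frac15$, where $r^+=1$. Hence $\mathrm{dist}(p,p^+)\le12\mu/r\le0.06$.

If $r\le\frac35$, then $r^+\le0.61$, so $\mathrm{dist}(p,o)\ge0.39$ and $p^+\ne o$. Thus $r>\frac25$, and a unit step backward stopped early. So $p^+$ is a source other than $o$.

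If $r>\frac35$, then $r^+=1$ and $r>\frac45$. A unit step forward stopped early, so $p^+$ is a sink.

In both cases $p^+=v_i^+$ for a slot with $w_i^+=r^+>3\mu$. That slot has $w_i>0$. ∎

### B.2 The game

The construction uses constants $\zeta,\theta,\delta,m,L$, chosen in that order. Let $\Gamma\subset[-1,1]$ be a finite rational grid of mesh at most $\zeta$, and let $[\cdot]$ denote rounding to $\Gamma$. Let $\mathcal W$ be the output set of Measure$_\delta$. Fix a table as in Lemma A.1, with $\mathcal O=\mathcal W\cup-\mathcal W$.

**Players and views.** Each round $h\in[H]$ has $mL$ *agents* of its own, $L$ from each group $j\in[m]$. There are also a *prover* and a *kibitzer*.

Chance draws, independently and uniformly, a point $e^*\in X$, a last round $h^*\in[H]$, and a row $S_j=(e_{j,1},\dots,e_{j,H})$ of the table for each group. The *view* of group $j$ before round $h$ is
$$V_{j,h}=\big(S_j,(Y_g,O_{j,g})_{g<h}\big),$$
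where $Y_g$ and $O_{j,g}$ are defined below.

**Queries.** To query $e\in X$ in round $h$, chance picks a uniform agent of that round. If she was picked for an earlier query, this query is *dropped* and returns $+1$. Otherwise she sees her group's view and $e$, and nothing else. She chooses $a\in\Gamma$, and the query returns a random sign with mean $a$.

**Rounds.** For $h=1,\dots,h^*$:

1. *Announcement.* The prover sees $e^*$ and all the views, and announces a function $A_h:\mathcal W^2\to\Gamma$. He has not yet been told whether $h=h^*$.
2. *Debate, only if $h=h^*$.* The kibitzer sees everything the prover has seen and done. For each $y\in\mathcal W^2$, take the formula in the labels asserting that $[\Phi(s)(e^*)]=A_h(y)$ when $s$ has amplitudes $y$. It does not read slots with $y_i\le\mu$, and its negations are at the leaves. The two players walk from its root to a leaf, the prover choosing at OR gates and the kibitzer at AND gates.
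3. *Measurement.* Using queries as samples, run Measure$_\delta$ on both slots. Call the outputs $Y_h=(Y_{h,0},Y_{h,1})$.
4. *Tests.* For each $j$, write $e_{j,h}=(i,z)$. Let $O_{j,h}$ be $Y_{h,i}$ times the output of Decode$_\delta(z)$ on slot $i$.
5. *Scoring.* Query $e^*$. Unless the query is dropped, its agent receives $1-\frac14(a-A_h(Y_h))^2$. Her answer has no other effect. All other agents of the round receive $0$.
6. *Verdict, only if $h=h^*$.* Evaluate each leaf reached in step 2, reading bit $l$ of label $i$ by Decode$_\delta(\mathbf 1_{D_l})$ on slot $i$. If the leaf for $y=Y_h$ is true, the prover receives $1$ and the kibitzer $0$. Otherwise the payoffs are reversed.

The queries of a round do not depend on each other's answers, so its agents may move simultaneously. The number of queries per round is a constant independent of $L$. We choose $L$ so that a round has a dropped query with probability at most $\delta$.

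The prover and kibitzer remember their pasts, and each agent moves at most once, so the game has perfect recall. It has $2^{O(H)}$ information sets. Each play has $O(H)$ moves by players, each with constantly many options. We draw all of chance's coins at the root.

**The run of a mixture.** Fix product strategies $\sigma^{(1)},\dots,\sigma^{(T)}$. Draw $t\in[T]$ uniformly, and run steps 1, 3, 4 and 5 under $\sigma^{(t)}$ for all $H$ rounds. On these steps, actual play is this run truncated at the independent time $h^*$.

Let $x_{j,h}(e)$ be the mean reply at $e$ of a uniform round-$h$ agent of group $j$. It is determined by $(t,V_{j,h})$. Put $x_h=\frac1m\sum_jx_{j,h}$. Given the past, the queries of round $h$ can be coupled with independent samples of $x_h$ so that they agree unless one is dropped.

Let $R_{h,i}$ be the content of $x_h^i$ if it exists and $Y_{h,i}>0$, and let $R_{h,i}=\bot$ otherwise. Put $Z_h=(Y_h,R_h)$. Let $s_h$ be the state with amplitudes $Y_{h,i}$ and polynomials $R_{h,i}$, where a slot with $R_{h,i}=\bot$ receives amplitude $0$ and the zero polynomial. Round $h$ is *good* if both measurements succeed, which has probability at least $1-3\delta$.

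**Lemma B.4** (Forecasting). *For every $\zeta\in(0,\mu)$ there are $\theta$, $\delta\le\zeta$, $m$ and $L$ such that the following holds for large $H$ and every mixture with $T\le2^{\theta H}$. There are states $\hat s_{j,h}$, each a function of $V_{j,h}$ alone, such that for uniform $(j,h)$, with probability at least $1-\zeta$:*

*(i) round $h$ is good;*

*(ii) $\|\Phi(\hat s_{j,h})-\Phi(s_h)\|_\infty\le\zeta$;*

*(iii) $\hat s_{j,h}$ and $s_h$ have the same polynomial in every slot with $Y_{h,i}>\mu$.*

We prove the lemma in Section B.4.

### B.3 Proof of Theorem 3.2

Take $d=\lceil1/\eta\rceil$, and let $\zeta$ be sufficiently small in terms of $\zeta_0$. Choose the other constants by Lemma B.4, and put $\epsilon=\zeta/(3mL)$.

**Shrinking the tree.** The game has $\exp(2^{O(H)})$ pure strategy profiles. Replace the root distribution by the uniform distribution on $2^{O(H)}$ independent samples from it, using at least $2^H$ samples. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every player's expected payoff under every profile changes by at most $\epsilon$.

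The reduction outputs this game. It has $2^H\le N\le2^{CH}$ nodes for a constant $C$, and $mLH+2=O(\log N)$ players. Put $c=\theta/C$.

Given a solution to $(N^c,\epsilon)$-SparseCCE, extend its strategies arbitrarily to information sets lost in sampling. We obtain a $3\epsilon$-CCE of the game in Section B.2, with $T\le2^{\theta H}$. Write $B_h=\Phi(s_h)(e^*)$.

**The announcements are accurate.** Neither the prover nor the kibitzer affects the views. The prover can deviate by choosing $j$ uniformly, and then announcing and arguing as though the labels were those of $\hat s_{j,h}$. He always reaches a leaf that is true for those labels. He therefore wins whenever (i) and (iii) hold and the verdict is decoded correctly. This has probability at least $1-\zeta-2\delta\ge1-3\zeta$.

Their payoffs sum to $1$, so the kibitzer's equilibrium payoff is at most $4\zeta$. She can deviate in the same way, moving to false subformulas whenever possible. This wins with probability at least $\Pr[A_h(Y_h)\ne[B_h]]-3\zeta$ for uniform $h$. Consequently,
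$$\Pr[A_h(Y_h)\ne[B_h]]\le8\zeta.\tag{3}$$

**The agents match the target.** Let a round-$h$ agent of group $j$ deviate to the reply $\hat a=[\Phi(\hat s_{j,h})(e)]$. She is paid only when she is scored. Her strategy affects neither that event nor, on that event, the value $A_h(Y_h)$.

Sum the equilibrium inequalities of the $mL$ agents of a round $h\le H/2$. Since this round is reached with probability at least $\frac12$, the scoring query satisfies
$$\mathbb E\Big[\mathbf 1\{\text{not dropped}\}\big((a-A_h(Y_h))^2-(\hat a-A_h(Y_h))^2\big)\Big]\le8\zeta .$$
For a dropped query, let $a$ be an independent draw from the chosen agent's strategy at $e^*$. Now average over $h\le H/2$ and use (ii) and (3). This gives $\mathbb E(a-B_h)^2=O(\zeta)$, with an absolute constant.

Given $t$, the views, $s_h$ and $e^*$, the mean of $a$ is $x_h(e^*)$. Moreover, $e^*$ is uniform and independent of $(x_h,s_h)$. Jensen's inequality yields
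$$\mathbb E\|x_h-\Phi(s_h)\|^2=O(\zeta).$$

**Extracting a solution.** For small enough $\zeta$, some outcome has a good round with $\|x_h-\Phi(s_h)\|\le\zeta_0$. Lemma B.3 applies to it.

Enumerate all $t$, all $h$ and all $2^{O(H)}$ tuples of views, and compute $x_h$ for each. Read the bits of each slot's label from the sign of the exact expectation of a decoding product, a sum of $2^{O(H)}$ terms. This recovers the label whenever the slot has a content. One of these labels solves the instance, and each can be checked. The table and the sampling together fail with probability at most $0.02$. ∎

### B.4 Proof of Lemma B.4

For a state $s$, define $\psi(s)^i=w_i\chi_{f_i}$, and put $\psi_h=\psi(s_h)$. This is a function of $Z_h$. Write $Z=(Z_1,\dots,Z_H)$.

Fix a small $\theta$, and let $k$ be the total number of samples used by Measure$_\theta$ and Decode$_\theta$. Constants in $O(\cdot)$ below are absolute.

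**Step 1: The codewords have little entropy.** Let $E_{j,h}=*$ if $O_{j,h}=\psi_h(e_{j,h})$, and $E_{j,h}=O_{j,h}$ otherwise. The latter case has probability at most $4\delta$. Hence
$$\mathrm{Ent}(E_{j,h})\le\delta_1:=4\sqrt\delta+4\delta\log_2|\mathcal O|,$$
and $\delta_1\to0$ as $\delta\to0$. Writing $E_j=(E_{j,h})_h$, the view $V_{j,h}$ is a function of $(S_j,E_j,Z_{<h})$.

For a uniform tuple $J\in[m]^k$, define
$$I_h=\mathbb E_J\,I(Z_h;V_{J,h}\mid t,Z_{<h}),\qquad\iota=\frac1H\sum_hI_h.$$
The seeds are independent given $t$. Thus $I(Z;S_J\mid t)\le\sum_{j\in J}I(Z;S_j\mid t,S_{<j})$, and the sum of these terms over all $j\in[m]$ is at most $\mathrm{Ent}(Z\mid t)$. The chain rule gives
$$\iota H\le\mathbb E_J\,I(Z;S_J,E_J\mid t)\le\frac km\,\mathrm{Ent}(Z\mid t)+k\delta_1H.\tag{4}$$

We next bound the entropy in terms of $\iota$. Fix $h$ and $i$, and draw an independent uniform group $j$. Let $G$ be the polynomial with $\langle x^i_{j,h},\chi_G\rangle\ge1-10\gamma$, or $\bot$ if there is none. Whenever $R_{h,i}\ne\bot$, Markov's inequality shows that at least $90\%$ of groups give $G=R_{h,i}$.

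We have $I(R_{h,i};G\mid t,Z_{<h},Y_h)\le I_h$ and $\Pr[Y_{h,i}>0,\,R_{h,i}=\bot]\le3\delta$. When $Y_{h,i}=0$, the value $R_{h,i}$ is determined. Otherwise apply Lemma A.3 conditionally on $(t,Z_{<h},Y_h)$. By Jensen's inequality,
$$\rho:=\frac1H\sum_h\mathrm{Ent}(R_h\mid t,Z_{<h},Y_h)=O(\iota+\sqrt\iota+\sqrt\delta).\tag{5}$$

In particular, $\mathrm{Ent}(Z\mid t)\le H\,(2\log_2|\mathcal W|+O(\iota+1))$. Substitute this into (4). Once $m/k$ exceeds an absolute constant, the term in $\iota$ can be absorbed on the left, leaving
$$\iota=O\Big(\frac km\,(1+\log_2|\mathcal W|)+k\delta_1\Big).$$
The argument for (4) also gives $\frac1m\sum_jI(S_j;Z,E_j)\le\frac1m\mathrm{Ent}(Z\mid t)+\delta_1H$. Choosing first $\delta$ and then $m$, we can ensure that
$$\max\Big\{\delta,\ \iota,\ \rho,\ \frac1{mH}\sum_jI(S_j;Z,E_j)\Big\}\le\theta^3.\tag{6}$$

**Step 2: Given $t$ and the past, $\psi_h$ is predictable.** Let $\Delta_h=\psi_h-\mathbb E[\psi_h\mid t,Z_{<h}]$. Define $g_J(i,z)$ as the expected product of the outputs of Measure$_\theta$ and Decode$_\theta(z)$ on slot $i$, when their $l$-th sample is taken from $x_{J_l,h}$. Then $g_J$ is a function of $(t,V_{J,h})$.

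Averaging over $J$ amounts to sampling from $x_h$. So in each slot, $\mathbb E_Jg_J$ is within $O(\theta)$ of $\mathrm{amp}(x_h^i)\chi_f$, where $f$ is the content; this function is zero if there is no content. On good rounds, $\psi_h^i$ is within $\delta$ of the same function. Therefore
$$\mathbb E\|\Delta_h\|^2=\mathbb E\langle\Delta_h,\psi_h\rangle\le\mathbb E_J\,\mathbb E\langle\Delta_h,g_J\rangle+O(\theta).$$
Given $(t,Z_{<h})$, the last inner product would have mean zero if $Z_h$ and $V_{J,h}$ were independent. Pinsker's inequality bounds its mean by $O(\sqrt{I_h})$. By (6),
$$\frac1H\sum_h\mathbb E\|\Delta_h\|^2=O(\theta).\tag{7}$$

**Step 3: A small family of experts.** An agent sees the $Y_h$, but neither $t$ nor the $R_h$. We enumerate the likely possibilities by arithmetic coding.

Fix $t$ and a sequence of values of the $Y_h$. Start with $[0,1)$. At step $h$, split the interval assigned to each prefix $R_{<h}$ in proportion to the law of $R_h$ given $(t,Z_{<h},Y_h)$. Use arbitrary laws for null conditioning events. A number $\nu\in[0,1)$ now reconstructs a candidate $R_{\le h}$ from $Y_{\le h}$.

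There is one expert for each $t$ and each multiple $\nu$ of $2^{-\lceil\theta H\rceil}$ in $[0,1)$, so there are at most $2^{3\theta H}$ experts. In round $h$, an expert reconstructs $Z_{<h}$ and predicts $\mathbb E[\psi_h\mid t,Z_{<h}]$, rounded to multiples of $\theta$. Its prediction depends on the run only through $Y_{<h}$.

Let $2^{-\Lambda}$ be the length of the interval of the true sequence. Then $\mathbb E\Lambda=\rho H$, so (6) gives $\Lambda\le\theta H$ with probability at least $1-\theta^2$. In that event, some expert has the true $t$ and reconstructs the whole sequence. Together with (7), this yields
$$\mathbb E\min_\xi\sum_h\|\xi_h-\psi_h\|^2=O(\theta H).\tag{8}$$

**Step 4: Aggregation.** Let $\varphi_{j,h}$ be the forecast of Section A.1 with these experts, test points $S_j$ and feedback $O_{j,\cdot}$. It is a function of $V_{j,h}$.

Each value of $(Z,E_j)$ determines a task. By Lemma A.1, an independent row is bad for that task with probability at most $2\exp(-\theta^2H/32)$. By (2) and (6), the actual row $S_j$ is bad with probability $O(\theta)$, for uniform $j$ and large $H$. Combining (1), (8) and $\mathbb E|E_j|\le4\delta H$, we obtain
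$$\mathbb E\|\varphi_{j,h}-\psi_h\|^2=O(\theta)\qquad\text{for uniform }(j,h).$$

Choose $\hat s_{j,h}$ to minimize $\|\psi(s)-\varphi_{j,h}\|$. By Markov's inequality, with probability at least $1-\zeta/2$, the functions $\psi(\hat s_{j,h})$ and $\psi(s_h)$ are within $\tau=O(\sqrt{\theta/\zeta})$ in each slot.

Their amplitudes then differ by at most $\tau$. If their polynomials differ in a slot, the distance of the code shows that the two amplitudes sum to at most $2^{d/2}\tau$. For $\theta$ small enough in terms of $d$ and $\zeta$, this is at most $\mu$. So (iii) holds on good rounds, and Lemma B.2(a,b) gives (ii). Finally, (i) fails with probability at most $3\delta\le\zeta/2$. ∎
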